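# Optimal approximation ratios for games with moment based joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper considers players who maximize concave payoffs under a distributionally robust joint chance constraint $Ax\le b$ at level $\alpha\in(0,1)$, where the random matrix $A$ has any number of rows. We assume that $b>0$, that the zero strategy is available and has a nonnegative payoff, and that the expected left-hand sides are nonnegative. When the mean and the covariance of $A$ are known, we show that the worst-case CVaR approximation earns at least the fraction
$$\frac{2\alpha+2\sqrt\alpha}{1+2\alpha+2\sqrt\alpha}$$
of the best response payoff. Guaranteeing any larger fraction is NP-hard, even for a linear payoff on a polytope. Both statements hold with the fraction $\alpha/(1+\alpha)$ when the mean and a polyhedral support are known. In either case the game has an approximate Nash equilibrium with the same factor, and a player cannot be guaranteed a larger factor against opponents who play best responses. For independent rows with two-moment information, the approximation threshold of the best response problem is $4/5$ at every level $\alpha$. We also give the exact thresholds when the expected left-hand sides are only bounded below.

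**Keywords** Chance-constrained game · Approximate Nash equilibrium · Distributionally robust optimization · Conditional value-at-risk · Hardness of approximation

## 1 Introduction

The equilibrium theorems of von Neumann [14], Nash [12] and Debreu [5] rest on convex strategy sets. Chance constraints, which model uncertain data, can destroy this convexity. Singh et al. [21, 22] used them to define payoffs. Peng et al. [17] and Nguyen et al. [15] used joint chance constraints with known distributions to define strategy sets.

Peng, Lisser, Singh, Gupta and Balachandar [16] studied such strategy sets when the distribution is only partly known, and called the model a distributionally robust chance-constrained game (DRCCG). For independent rows with nonnegative means and covariances, they convexified the constraint by a logarithmic change of variables. This gives a Nash equilibrium when each payoff is concave and non-increasing in the player's own strategy. A capacity constraint, however, matters mainly to a player who gains from producing more. For such a player, their general theorem gives neither an equilibrium nor a way to compute a good response.

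The second difficulty is already present with one player. A single chance constraint with known mean and covariance is a second order cone constraint [3]. Joint constraints are known to be convex under special conditions [8, 23], and several variants are strongly NP-hard [8, 25]. The standard remedy is the conditional value-at-risk (CVaR) approximation [13], applied to a weighted maximum of the rows [4]. Zymler et al. [26] showed that its worst-case version is a semidefinite program. It becomes essentially exact if the weights are optimized, but that problem is nonconvex. Approximation guarantees are available for covering problems [10, 24]. For joint constraints with a random matrix and moment information, we know of no earlier approximation ratio that is independent of the number of rows.

In this paper, we find the best possible ratios. We assume positive right-hand sides and concave payoffs, and that the zero strategy is available with a nonnegative payoff. No monotonicity of the payoffs and no sign condition on the covariances is needed. Table 1 gives the results for nonnegative expected left-hand sides. Every ratio below a threshold is attainable in polynomial time for linear payoffs on polytopes, and every ratio above it is NP-hard.

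**Table 1:** Main results, with $\theta_\alpha=(2\alpha+2\sqrt\alpha)/(1+2\alpha+2\sqrt\alpha)$

| Available information | Best response threshold | Factor for which an equilibrium always exists | Factor above which it can fail to exist |
|---|---|---|---|
| Mean and covariance of the whole matrix | $\theta_\alpha$ | $\theta_\alpha$ | $\theta_\alpha$ |
| Independent rows, the three two-moment sets of [16] | $4/5$ | $\theta_\alpha$ | $4/5$ |
| Mean and polyhedral support | $\alpha/(1+\alpha)$ | $\alpha/(1+\alpha)$ | $\alpha/(1+\alpha)$ |

The last column concerns one player whose opponents must each earn more than half of their best response payoffs. In the first and third lines, the threshold is attained by worst-case CVaR with the fixed weights $1/b_k$. Hence, unless P = NP, neither tuning the weights nor any other polynomial-time method improves its worst-case guarantee.

The positive results follow from sharp bounds on the expected violation of a feasible strategy. The negative results use a reduction from Label Cover. Two-prover games were applied to nonlinear programs over polytopes in [2], and the contrast between concentrated and spread solutions underlies the optimal hardness results of [7]. Our construction also draws on the idea that the worst-case value-at-risk of a large average approaches its CVaR [18].

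Section 2 defines the game. Section 3 proves existence and gives the algorithms. Section 4 shows that the ratios are optimal. Section 5 treats an electricity market, and Section 6 concludes.

## 2 The model

Each player $i\in I=\{1,\dots,n\}$ has a convex compact set $X^i\subset\mathbb R^{m_i}$ and a payoff $u_i(x^i,x^{-i})$. The player also has a random matrix $A^i$ with rows $A^i_k$, $k=1,\dots,K_i$, whose distribution lies in an uncertainty set $\mathcal D_i$ with nominal row means $\mu^i_k$. For $\alpha_i\in(0,1)$, the feasible strategy set is
$$S^i=\Big\{x^i\in X^i \;\Big|\; \inf_{F\in\mathcal D_i}\mathbb P_F\{A^ix^i\le b^i\}\ge\alpha_i\Big\}.\tag{1}$$
It is compact, because the infimum is upper semicontinuous in $x^i$.

**Assumption 1** *For each $i$, we have $0\in X^i$. The payoff $u_i$ is continuous, is concave in $x^i$, and satisfies $u_i(0,x^{-i})\ge0$.*

**Assumption 2** *For each $i$, we have $b^i>0$, and $L_i\ge1$ is a number such that $(\mu^i_k)^Tx^i\ge(1-L_i)b^i_k$ for all $k$ and all $x^i\in X^i$.*

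Some finite $L_i$ always exists. If the means and the strategies are nonnegative, as in [16], we can take $L_i=1$.

For $\tau\in(0,1]^n$, a profile $x\in\prod_iS^i$ is a *$\tau$-equilibrium* if
$$u_i(x)\ge\tau_i\,u_i(y^i,x^{-i})\qquad\forall\,y^i\in S^i,\ i\in I.$$
The case $\tau=(1,\dots,1)$ is a Nash equilibrium.

We drop the index $i$ when discussing one player. We consider three types of uncertainty sets, in which covariance matrices may be singular.

- **Type C.** The matrix $A$, viewed as a vector, has a given mean $\mu$ and a given covariance matrix $\Gamma$.
- **Type I.** The rows are independent. Row $k$ has its mean in $\{\mu_k+\sqrt{\gamma_{k1}}\,\Sigma_k^{1/2}z:\|z\|\le1\}$ and its covariance bounded by $\gamma_{k2}\Sigma_k$. The choice $\gamma_{k1}=0$, $\gamma_{k2}=1$ gives the feasible set of the other two two-moment models of [16].
- **Type P.** The matrix $A$ has a given mean $\mu$ and lies in a polyhedron $\Xi$ whose relative interior contains $\mu$.

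Define the constants

| | Type C | Type I | Type P |
|---|---|---|---|
| $\kappa$ | $1/(2\alpha+2\sqrt\alpha)$ | $1/(2\alpha+2\sqrt\alpha)$ | $1/\alpha$ |
| $\kappa^*$ | $1/(2\alpha+2\sqrt\alpha)$ | $1/4$ | $1/\alpha$ |

and put
$$\theta=\frac1{1+L\kappa},\qquad\theta^*=\frac1{1+L\kappa^*},\qquad\varepsilon=1-\alpha.\tag{2}$$
The normalized violation and the slack of row $k$ are
$$W_k(x)=\frac{A_kx-b_k}{Lb_k},\qquad s_k(x)=-\sup_{F\in\mathcal D}\mathbb E_FW_k(x).$$
Assumption 2 gives $s_k(x)\le1$ on $X$. We write $z_+=\max\{z,0\}$.

## 3 Existence of approximate Nash equilibrium and computation of best responses

For each type, we give a lower semicontinuous convex function $e$ on $\mathbb R^m$ such that
$$\sup_{F\in\mathcal D}\mathbb E_F\big(\max_kW_k(x)\big)_+\le e(x)\qquad\forall\,x\in\mathbb R^m,\tag{3}$$
and we prove that $e\le\kappa\varepsilon$ on $S$. For types C and P, the function $e$ is the left-hand side of (3).

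### 3.1 Uncertainty set with known mean and covariance

Write $A$ as $\mu$ plus an injective linear image of a vector $\xi\in\mathbb R^d$ with mean zero and identity covariance. Then $W_k(x)=v_k(x)^T\xi-s_k(x)$, where $v_k$ is linear.

We use the following case of Isii's duality theorem [9]. If $\psi$ is measurable and has at most linear growth, then the supremum of $\mathbb E\psi(\xi)$ over all such $\xi$ equals the infimum of $\mathbb Eq(\xi)$ over the polynomials $q\ge\psi$ of degree at most two. As in [26], it follows that
$$e(x)=\min\left\{\operatorname{tr}M\;\middle|\;M\succeq0,\ \ M\succeq\begin{pmatrix}0&v_k(x)/2\\ v_k(x)^T/2&-s_k(x)\end{pmatrix}\ \forall k\right\}.\tag{4}$$

**Lemma 1** *For type C, every $x\in S$ satisfies $e(x)\le\frac12(\alpha^{-1/2}-1)=\kappa\varepsilon$.*

*Proof* Fix $\varepsilon'\in(\varepsilon,1)$ and let $O=\{\xi:\max_kW_k>0\}$. By duality, there is a quadratic $q\ge\mathbf 1_O$ with $\mathbb Eq\le\varepsilon'$. Since $q$ is nonnegative, it has the form $q(\xi)=\|H\xi+c\|^2$. Fix $F\in\mathcal D$ and put $y=H\xi$. Then
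$$\mathbb Ey=0,\qquad\mathbb E\|y\|^2\le\varepsilon'-\|c\|^2.\tag{5}$$
In particular $q(0)=\|c\|^2<1$. Hence $0\notin O$, and $0\le s_k\le1$ for all $k$.

Let $g(\xi)=\inf\{t>0:q(\xi/t)<1\}$. For $t>g(\xi)$, convexity of $q$ gives $\xi/t\notin O$, that is, $v_k^T\xi\le ts_k$ for all $k$. Therefore
$$W_k\le s_k(g-1)\le(g-1)_+.\tag{6}$$
If $g>0$, then $q(\xi/g)=1$, so $g=\|y+gc\|$. This also shows that $g\le\|y\|/(1-\|c\|)$, so $g$ is integrable.

Let $E=\{g>1\}$ and $p=\mathbb P(E)$. If $p=0$, the expected violation under $F$ is zero. Otherwise, put $\bar g=\mathbb E[g\mid E]>1$ and $a=1-\bar g^{-2}\in(0,1)$. On $E$, the triangle inequality gives
$$g\le\|y+c/\bar g\|+(g-1/\bar g)\|c\|.$$
Taking the conditional expectation, we obtain
$$0<\bar g\,(1-a\|c\|)\le\mathbb E\big[\|y+c/\bar g\|\ \big|\ E\big].$$
Square this inequality and multiply by $p$. By Jensen's inequality and (5),
$$p\bar g^2(1-a\|c\|)^2\le\mathbb E\|y+c/\bar g\|^2\le\varepsilon'-a\|c\|^2.$$
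The Cauchy–Schwarz inequality now gives
$$1=\big((1-a\|c\|)+a\|c\|\big)^2\le\Big(p\bar g^2(1-a\|c\|)^2+a\|c\|^2\Big)\Big(\frac1{p\bar g^2}+a\Big)\le\varepsilon'\Big(1+\frac{1-p}{p\bar g^2}\Big).$$
Thus $p\bar g\le r\sqrt{p(1-p)}$, where $r^2=\varepsilon'/(1-\varepsilon')$. By (6), the identity $p(1-p)+(\frac12-p)^2=\frac14$ and the Cauchy–Schwarz inequality,
$$\mathbb E\big(\max_kW_k\big)_+\le p\bar g-p\le r\sqrt{p(1-p)}+\Big(\frac12-p\Big)-\frac12\le\frac{\sqrt{1+r^2}-1}2.$$
Letting $\varepsilon'\downarrow\varepsilon$ proves the lemma. □

The quadratic majorants above are convex. Hence $S$ and $e$ do not change if $\Gamma$ is only an upper bound on the covariance.

### 3.2 Uncertainty sets with independent rows

Put $\sigma_k(x)=\sqrt{\gamma_{k2}}\,\|\Sigma_k^{1/2}x\|/(Lb_k)$. This function is convex, and $s_k$ is concave. Let $r_k=\sigma_k/s_k$ if $s_k>0$, let $r_k=0$ if $s_k=\sigma_k=0$, and let $r_k=\infty$ otherwise. We use the same conventions for $\sigma_k^2/s_k$.

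By the sharp one-sided Chebyshev inequality, row $k$ holds with worst-case probability $1/(1+r_k^2)$; see [16, Section 3.2]. By independence,
$$S=\Big\{x\in X\;\Big|\;\sum_k\log\big(1+r_k(x)^2\big)\le\log(1/\alpha)\Big\}.\tag{7}$$
Define
$$e(x)=\frac12\sum_k\Big(\sqrt{s_k(x)^2+\sigma_k(x)^2}-s_k(x)\Big).$$
Each term is convex in $(s_k,\sigma_k)$, non-increasing in $s_k$ and non-decreasing in $\sigma_k$, so $e$ is convex. Inequality (3) follows by summing Scarf's bound [20], $\mathbb E(W_k)_+\le\frac12\big((\mathbb EW_k^2)^{1/2}+\mathbb EW_k\big)$.

**Lemma 2** *For type I, every $x\in S$ satisfies $e(x)\le\kappa\varepsilon$.*

*Proof* Since $0\le s_k\le1$, formula (7) gives
$$2e(x)\le\sum_k\Big(\sqrt{1+r_k^2}-1\Big)\le\prod_k\sqrt{1+r_k^2}-1\le\alpha^{-1/2}-1.\qquad\square$$

A union of convex sets gives a better ratio.

**Lemma 3** *Consider type I. Fix $\delta>0$, and put $\hat\kappa=(1+\delta)/4$ and $\hat\theta=1/(1+L\hat\kappa)$. There is an explicit family of second order cone representable sets $R\subset X$ that covers $S$, with $\hat\theta R\subset S$ for each member. For fixed $\alpha$ and $\delta$, its size is polynomial in $K$.*

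*Proof* Let $G$ be the finite set of numbers $\sqrt\delta\,(5/4)^j$, $j=0,1,\dots$, that are smaller than $\alpha^{-1/2}$. Choose a set $N$ of at most $\log(1/\alpha)/\log(1+\delta)$ rows, and numbers $\rho_k\in G$ for $k\in N$, such that
$$B:=\log(1/\alpha)-\sum_{k\in N}\log(1+\rho_k^2)>0.$$
There are polynomially many choices. For each of them, let
$$R=\Big\{x\in X\;\Big|\;s_k\ge0\ \ \forall k,\quad\sigma_k\le\tfrac54\rho_ks_k\ \ \forall k\in N,\quad\sum_{k\notin N}\frac{\sigma_k^2}{s_k}\le(1+\delta)B\Big\}.$$

Let $x\in S$. Take $N=\{k:r_k^2>\delta\}$, and take $\rho_k\in G$ with $\rho_k<r_k\le\frac54\rho_k$. By (7), this choice is admissible. For $k\notin N$,
$$\sigma_k^2/s_k\le r_k^2\le(1+\delta)\log(1+r_k^2).$$
Summing and using (7) gives $x\in R$.

Conversely, let $x\in R$. We have $s_k(\hat\theta x)=\hat\theta(s_k(x)+\hat\kappa)$, and hence $r_k(\hat\theta x)=\sigma_k(x)/(s_k(x)+\hat\kappa)$. For $k\in N$, this is at most $\rho_k$, because $s_k\le1$ and $\hat\kappa\ge\frac14$. For the other rows, the inequality $(s_k+\hat\kappa)^2\ge4\hat\kappa s_k$ gives $\sum_{k\notin N}r_k(\hat\theta x)^2\le B$. Thus $\hat\theta x$, which lies in $X$, satisfies (7). □

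### 3.3 Uncertainty set with known mean and polyhedral support

Here $e(x)$ is the value at $\mu$ of the concave envelope of $A\mapsto(\max_kW_k)_+$ on $\Xi$. Since $\mu$ is relatively interior, this is the least value at $\mu$ of an affine majorant on $\Xi$, or $+\infty$ if there is none. By Farkas' lemma, the sublevel sets of $e$ have linear programming representations of polynomial size.

**Lemma 4** *For type P, every $x\in S$ satisfies $e(x)\le\varepsilon/\alpha=\kappa\varepsilon$.*

*Proof* Fix $F\in\mathcal D$ and $\beta\in(0,1)$. Let $E_k$ be the event that $\max_jW_j>0$ and $k$ is the first maximizing index. Put $e_k=\mathbb E[W_k\mathbf 1_{E_k}]$ and $\bar e=\sum_ke_k=\mathbb E(\max_kW_k)_+$.

We construct a random matrix with a label. With probability $1/(1+\beta\bar e)$, draw the matrix from $F$, and label it $k$ on $E_k$ and $0$ elsewhere. For each $k$, with probability $\beta e_k/(1+\beta\bar e)$, take the matrix $\mu$ and label it $k$. Then replace the matrix by its conditional mean given the label. The resulting distribution lies in $\mathcal D$.

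If $e_k>0$, then on label $k$ the new value of $W_k$ has the sign of $e_k-\beta e_ks_k$, which is positive. The violation probability is therefore at least $\beta\bar e/(1+\beta\bar e)$. Feasibility gives $\beta\bar e\le\varepsilon/\alpha$, and we let $\beta\uparrow1$. □

By Jensen's inequality, this proof remains valid if $\mathcal D$ also imposes upper bounds on expectations of convex functions of $A$, such as a bound on the covariance.

### 3.4 Equilibria and best responses

For each type, define the convex compact set
$$C=\{x\in X\mid e(x/\theta)\le\kappa\varepsilon\}.$$
Then
$$\theta S\subset C\subset S.\tag{8}$$
The first inclusion follows from Lemmas 1, 2 and 4, together with $0\in X$. For the second, note that $A_kx>b_k$ holds exactly when $W_k(x/\theta)>\kappa$. By (3) and Markov's inequality, this happens for some $k$ with probability at most $\varepsilon$.

For types C and P, the inequality defining $C$ reads
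$$\theta+\frac1\varepsilon\sup_{F\in\mathcal D}\mathbb E_F\Big(\max_k\frac{A_kx}{b_k}-\theta\Big)_+\le1.$$
This is the worst-case CVaR constraint with weights $1/b_k$ and with its auxiliary variable fixed at $\theta$. Leaving that variable free gives a set between $C$ and $S$. So the usual CVaR approximation also satisfies (8).

**Theorem 1** *Consider a DRCCG that satisfies Assumptions 1 and 2, in which each uncertainty set has type C, I or P. Then a $(\theta_1,\dots,\theta_n)$-equilibrium exists, where $\theta_i$ is given by (2). A player without random constraints can be given the factor $1$.*

*Proof* By [5], a game with nonempty convex compact strategy sets and continuous payoffs, each concave in the player's own strategy, has a Nash equilibrium. Let $x$ be such an equilibrium for the sets $C^i$. By (8), it is feasible, and every $y^i\in S^i$ satisfies
$$u_i(x)\ge u_i(\theta_iy^i,x^{-i})\ge\theta_iu_i(y^i,x^{-i})+(1-\theta_i)u_i(0,x^{-i})\ge\theta_iu_i(y^i,x^{-i}).\tag{9}$$
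For a player without random constraints, use $C^i=X^i$. □

*Remark 1* The bounds $e\le\kappa\varepsilon$ on $S$ do not use the zero strategy. Suppose that we drop the two conditions on it and only require $S^i\ne\emptyset$. Applying [5] to the sets $\{x\in X:e(x)\le\kappa\varepsilon\}$ gives a profile that is feasible for the right-hand sides $b^i/\theta_i$. At this profile, no player gains by moving to a strategy in $S^i$.

In complexity statements, the *best response problem* is the maximization of a linear function over $S$, where $X$ is a polytope containing $0$ and Assumption 2 holds. All data are rational, and $\alpha$ and $L$ are fixed.

**Theorem 2** *For each of the three types and each fixed $\tau\in(0,\theta^*)$, the best response problem has a polynomial-time $\tau$-approximation algorithm. For types C and P, a maximizer over $C$ attains the ratio $\theta^*$ for every payoff that satisfies Assumption 1.*

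*Proof* For types C and P we have $\theta=\theta^*$, and (9) gives the ratio. For type I, choose $\delta$ in Lemma 3 so that $\hat\theta>\tau$. Maximize over each set $R$, take the best solution, and multiply it by $\hat\theta$.

Type P requires one linear program. In the other two cases, we optimize over the intersection of $X$ with a convex set that contains a ball about $0$ whose radius has polynomial encoding length. Approximate membership in this set can be tested in polynomial time, using (4) for type C. The ellipsoid method [6], run in the linear span of $X$, therefore returns a feasible point with any prescribed relative error in polynomial time. □

## 4 Optimality of the approximation ratios

### 4.1 A constraint that separates concentrated and spread strategies

Let $V$ and $\Lambda$ be nonempty finite sets. We use nonnegative variables $x_{va}$ and $y_{va,v'a'}$, where $v\ne v'$ lie in $V$ and $a,a'\in\Lambda$. Let $Y$ be the polytope on which $t=\sum_ax_{va}$ does not depend on $v$, and
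$$t\le1,\qquad\sum_{a'}y_{va,v'a'}=x_{va}\quad\forall\,v\ne v',\ a.$$
It contains $0$. For $J\subset\Lambda$, write $x_v(J)=\sum_{a\in J}x_{va}$.

A labeling $\ell:V\to\Lambda$ defines the *labeling point* $x_{va}=\mathbf 1\{a=\ell(v)\}$, $y_{va,v'a'}=x_{va}x_{v'a'}$. It has $t=1$. A point of $Y$ with $t>0$ is *$\eta$-spread* if
$$\frac1{|V|}\sum_{v,a}(x_{va}/t)^2\le\eta.$$

**Lemma 5** *Fix a type, rational numbers $\alpha\in(0,1)$ and $L\ge1$, and $\tau\in(\theta^*,1)$. There is $\eta>0$ such that, for all $V$ and $\Lambda$, some constraint of this type on $Y$ satisfies Assumption 2 and has the following properties.*

1. *Every labeling point is feasible.*
2. *No $\eta$-spread point with $t\ge\tau$ is feasible.*
3. *If $|V|=1$, a feasible point stays feasible when some of its coordinates are set to zero.*

*For fixed $\Lambda$, the data are rational and can be computed in time polynomial in $|V|$.*

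*Proof* Write $\tau=1/(1+L\kappa')$, so that $0<\kappa'<\kappa^*$. Let $v^*$ be uniform on $V$. Independently, let $J^*$ contain each element of $\Lambda$ independently with probability $\lambda$. At an $\eta$-spread point, the variable $D=x_{v^*}(J^*)/t$ satisfies $\mathbb E(D-\lambda)^2\le\eta$. Hence
$$\mathbb P\{D>d\}\ge1-\frac\eta{(\lambda-d)^2}\qquad\text{for }d<\lambda.\tag{10}$$

*Types C and P.* We first choose rational numbers $p\in(\varepsilon,1)$, $\lambda\in(0,1)$ and $h>0$ such that
$$\lambda\big(h(1-\lambda p)-1\big)>\kappa',\tag{11}$$
$$h^2\lambda p(1-\lambda p)\le\varepsilon/\alpha\ \ \text{(type C)},\qquad h\lambda p\le\varepsilon/\alpha\ \ \text{(type P)}.\tag{12}$$
To see that they exist, start with $p=\varepsilon$.

- For type C, take $\lambda=1/(2+2\sqrt\alpha)$ and $h=2/\sqrt\alpha$. Then $\lambda p=(1-\sqrt\alpha)/2$, condition (12) is an equality, and the left-hand side of (11) equals $\kappa^*$.
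- For type P, take $h=1/(\alpha\lambda)$. Then (12) is an equality, and the left-hand side of (11) equals $(1-\lambda)/\alpha$. This exceeds $\kappa'$ for small $\lambda$.

Decreasing $h$ slightly makes both conditions strict. We can then move to a nearby rational triple with $p>\varepsilon$.

For each $v\in V$ and $J\subset\Lambda$, introduce the row
$$\sum_ax_{va}+L\sum_{a\in J}\Big[(\xi_0+\xi_{va}-1)x_{va}+\sum_{v'\ne v}\sum_{a'}\xi_{v'a'}\,y_{va,v'a'}\Big]\le1.\tag{13}$$
Denote the coefficient matrix by $A(\xi)$. Let $T$ be a Bernoulli variable with mean $p$, independent of $(v^*,J^*)$. Let $F_0$ be the distribution of $A(\xi)$ when
$$\begin{aligned}\text{type C:}\quad&\xi_0=h\lambda(T-p),&&\xi_{va}=hT\,\mathbf 1\{v=v^*\}\big(\mathbf 1\{a\in J^*\}-\lambda\big),\\ \text{type P:}\quad&\xi_0=-h\lambda p,&&\xi_{va}=hT\,\mathbf 1\{v=v^*\}\,\mathbf 1\{a\in J^*\}.\end{aligned}$$
For type C, the set $\mathcal D$ prescribes the mean and covariance of $F_0$. For type P, it prescribes the mean of $F_0$ and the support
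$$\Xi=\{A(\xi):\xi_0=-h\lambda p,\ \xi_{va}\ge0\ \ \forall v,a\}.$$
The mean is relatively interior because $\mathbb E\xi_{va}>0$. Each $\xi_{va}$ can be read from one entry of the matrix, so $\Xi$ has an explicit linear description. In both cases $F_0\in\mathcal D$. On $Y$, the left-hand side of (13) has mean $t-Lx_v(J)\ge1-L$, so Assumption 2 holds.

At a labeling point, each left-hand side of (13) equals either $1$ or $1+L(\zeta-1)$, with the same variable
$$\zeta=\xi_0+\sum_v\xi_{v\ell(v)}.$$
Every $F\in\mathcal D$ is carried by matrices of the form $A(\xi)$, and on them $\zeta$ is an affine function of the matrix. Under $F_0$,
$$\zeta=h\big(T\,\mathbf 1\{\ell(v^*)\in J^*\}-\lambda p\big).$$
Hence $\zeta$ has mean zero under every $F\in\mathcal D$. By (12), its variance is at most $\varepsilon/\alpha$ for type C, and $\zeta\ge-\varepsilon/\alpha$ for type P. The one-sided Chebyshev inequality in the first case, and Markov's inequality in the second, give $\mathbb P_F\{\zeta>1\}\le\varepsilon$. This proves property 1.

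Now take an $\eta$-spread point with $t\ge\tau$, and use $F_0$. We have $\xi_{v'a'}=0$ for $v'\ne v^*$. When $T=1$, we also have $\xi_0+\xi_{v^*a}=h(1-\lambda p)$ for $a\in J^*$. The left-hand side of row $(v^*,J^*)$ is then
$$t\Big[1+LD\big(h(1-\lambda p)-1\big)\Big].$$
It exceeds $1$ whenever $D>d:=\kappa'/(h(1-\lambda p)-1)$, and $d<\lambda$ by (11). By (10), the violation probability is at least $p\,(1-\eta/(\lambda-d)^2)$. This exceeds $\varepsilon$ for a small $\eta$ that does not depend on $V$ or $\Lambda$. This proves property 2.

If $|V|=1$, there are no $y$ variables. Set the coordinates outside $J_0\subset\Lambda$ to zero. For every $\xi$, the left-hand side of row $J$ at the new point is at most that of row $J\cap J_0$ at the old point. This proves property 3.

*Type I.* Put $\lambda=\frac14$. Fix $d\in(\kappa',\frac14)$ and let $\omega=d/(d+\kappa')\in(\frac12,1)$. Choose $\eta\in(0,(\frac14-d)^2)$ so small that
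$$4\omega^2(1-\eta)\Big(1-\frac\eta{(1/4-d)^2}\Big)>1.\tag{14}$$
For each $v\in V$ and each map $f:\Lambda\to\{1,2,3,4\}$, put $J=f^{-1}(1)$ and introduce the row
$$\sum_ax_{va}+L(\xi_{vf}-1)\,x_v(J)\le1.$$
There are $K=|V|4^{|\Lambda|}$ rows. Prescribe the row means and covariances that result when each $\xi_{vf}$ has mean zero and variance $\rho^2$. Here $\rho^2$ is a rational number, found by bisection, such that
$$(1-\eta)\log(1/\alpha)\le\frac K4\log(1+\rho^2)\le\log(1/\alpha).\tag{15}$$
The slack of a row is $(1-t)/L+x_v(J)\le1$, so Assumption 2 holds. Moreover,
$$r_{vf}=\frac{\rho\,x_v(J)}{(1-t)/L+x_v(J)}.\tag{16}$$

At a labeling point, a quarter of the rows have $r_{vf}=\rho$ and the others have $r_{vf}=0$. Property 1 follows from (7) and (15).

At an $\eta$-spread point with $t\ge\tau$, we have $(1-t)/(Lt)\le\kappa'$. Thus $r_{vf}\ge\omega\rho$ whenever $x_v(J)/t>d$. By concavity, $\log(1+\omega^2\rho^2)\ge\omega^2\log(1+\rho^2)$. Together with (10), (14) and (15), this gives $\sum_{v,f}\log(1+r_{vf}^2)>\log(1/\alpha)$, which is property 2.

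Property 3 holds because (16) is non-decreasing in $t$ and in $x_v(J)$. □

### 4.2 Hardness of the best response problem

A Label Cover instance is a bipartite graph with sides $V$ and $V'$, together with a map $\pi_{vw}:\Lambda\to\Lambda'$ for each edge $vw$. All vertices of $V$ have the same positive degree. A labeling $\ell$ of both sides satisfies the edge $vw$ if $\pi_{vw}(\ell(v))=\ell(w)$.

We use the following consequence of the PCP theorem [1] and parallel repetition [19]. For every $\eta>0$, there are fixed alphabets $\Lambda,\Lambda'$ for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies at most a fraction $\eta$ of them.

**Theorem 3** *Fix any of the three types, rational numbers $\alpha\in(0,1)$ and $L\ge1$, and $\tau\in(\theta^*,1)$. It is NP-hard to distinguish best response problems with optimal value $1$ from those with optimal value less than $\tau$. In particular, there is no polynomial-time $\tau$-approximation algorithm unless P = NP.*

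*Proof* Take $\eta$ from Lemma 5, and take a Label Cover instance for this $\eta$. Let $X$ consist of the points of $Y$ such that
$$x_v\big(\pi_{vw}^{-1}(c)\big)=x_{v'}\big(\pi_{v'w}^{-1}(c)\big)\tag{17}$$
for all edges $vw$, $v'w$ and all $c\in\Lambda'$. Impose the constraint of Lemma 5 and maximize $t$.

If a labeling satisfies all edges, its labeling point lies in $X$ and is feasible. The optimal value is then $1$.

Suppose that every labeling satisfies at most a fraction $\eta$ of the edges. Consider a point of $X$ with $t>0$. Label each $v\in V$ independently with the distribution $x_v/t$. By (17), all neighbours of a vertex $w\in V'$ induce the same distribution on $\Lambda'$. Label $w$ independently with that distribution. The edge $vw$ is satisfied with probability
$$\sum_{c\in\Lambda'}\Big(x_v\big(\pi_{vw}^{-1}(c)\big)/t\Big)^2\ge\sum_a(x_{va}/t)^2.$$
Averaging over the edges shows that the point is $\eta$-spread. By property 2, every feasible point has $t<\tau$. □

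For $L=1$ and types C and I, all means and covariances in these instances are nonnegative. So the sign conditions used in [16] do not improve the thresholds. Since $\theta^*\to0$ as $L\to\infty$, no constant ratio is possible without a lower bound on the means, unless P = NP.

### 4.3 Nonexistence of better equilibria

**Theorem 4** *Fix a type, rational numbers $\alpha_1\in(0,1)$ and $L_1\ge1$, and $\tau_1\in(\theta_1^*,1)$.*

1. *There is a DRCCG satisfying Assumptions 1 and 2 that has no $(\tau_1,\dots,\tau_n)$-equilibrium with $\tau_2,\dots,\tau_n>\frac12$. Player 1 has the given type and parameters, and the other players have no random constraints. Each payoff is nonnegative and affine in the player's own strategy.*
2. *If one further player of the same type is allowed, it is NP-hard to distinguish games that have an exact Nash equilibrium from games that have no such approximate equilibrium.*

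*Proof* Take $\eta$ from Lemma 5 for $\tau=\tau_1$, and put $\nu=\eta\tau_1/2$. Let $|V|=1$ and $|\Lambda|\ge1/\nu$. Player 1 chooses $x\ge0$ with $\sum_ax_a\le1$, subject to the constraint of Lemma 5. For each $a\in\Lambda$, another player chooses $z_a\in[0,1]$ and receives
$$z_a(2\nu-x_a)_++(1-z_a)(x_a-\nu)_+.$$
Player 1 receives $\sum_ac_ax_a$, where $c_a=(z_a-\frac12)_+$.

Suppose that $(x,z)$ is an approximate equilibrium as in the statement. If $x_a\ge2\nu$, then $z_a<\frac12$, so $c_a=0$. If $x_a\le\nu$, then $z_a>\frac12$, so $c_a>0$. Some coordinate is at most $\nu$, and hence $\bar c=\max_ac_a>0$. By property 1, player 1 can earn $\bar c$ at a unit vector.

Let $J=\{a:x_a<2\nu\}$ and $t=\sum_{a\in J}x_a$. Player 1 earns at most $\bar ct$, so $t\ge\tau_1$. By property 3, the restriction of $x$ to $J$ is feasible. It is also $\eta$-spread, because $\sum_{a\in J}(x_a/t)^2\le2\nu/t\le\eta$. This contradicts property 2 and proves the first part.

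For the second part, add a player who faces the problem constructed in Theorem 3, and call that player's payoff $t_0$. Multiply all other payoffs by $1-t_0$. If $t_0=1$ is feasible, then every feasible profile with $t_0=1$ is a Nash equilibrium. Otherwise, $1-t_0>0$ at every feasible profile, and the first part applies. □

## 5 Cournot competition in electricity market

In the market of [16], firm $i$ sends the quantity $x^i_{kj}$ from generation node $k$ to distribution node $j$. Its profit is
$$u_i(x)=\sum_{k,j}x^i_{kj}\Big(\beta_{kj}-c^i_{kj}-\delta_{kj}\sum_lx^l_{kj}\Big),\qquad\delta_{kj}\ge0.$$
The random transmission losses at its generation nodes must jointly stay below positive limits, in the sense of (1). The analysis in [16] assumes independent losses and sufficiently large minimum outputs.

We let each output range from zero to a capacity, which is zero where the firm has no plant. The losses have nonnegative means and may follow any of our three types, so they may be correlated across nodes. Assumptions 1 and 2 hold with $L_i=1$. Define the concave quadratic function
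$$\Psi(x)=\sum_{k,j}\Big[\sum_i(\beta_{kj}-c^i_{kj})x^i_{kj}-\frac{\delta_{kj}}2\Big(\Big(\sum_ix^i_{kj}\Big)^2+\sum_i(x^i_{kj})^2\Big)\Big].$$

**Corollary 1** *Every maximizer of $\Psi$ over $\prod_iC^i$ is a $(\theta_1,\dots,\theta_n)$-equilibrium of this market.*

*Proof* The difference $\Psi-u_i$ does not depend on $x^i$, so $\Psi$ is an exact potential in the sense of Monderer and Shapley [11]. A maximizer is therefore a Nash equilibrium for the sets $C^i$, and (9) applies. □

Thus one convex conic program suffices for any number of firms. With two-moment information, each firm earns at least $78.7\%$ of its best response profit at $\alpha_i=0.9$, and at least $79.8\%$ at $\alpha_i=0.99$. We do not claim that Theorem 3 holds for this special network structure.

The potential also shows that a maximizer of $\Psi$ over $\prod_iS^i$ is an exact equilibrium. Moreover, $\Psi$ increases strictly in each round of alternating best responses that does not stop. Hence the best response algorithm of [16] cannot cycle, a question left open there.

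## 6 Conclusion

We determined the approximation thresholds of three classes of distributionally robust joint chance constraints under Assumptions 1 and 2. With known mean and covariance, or known mean and polyhedral support, worst-case CVaR is an optimal polynomial-time approximation at every confidence level, unless P = NP. The same constants govern the existence of approximate equilibria, in the sense of Theorems 1 and 4.

For independent rows, the best response threshold is $4/(4+L)$. We did not determine the best equilibrium factor in that case. It lies between $\theta$ and $\theta^*$, which for $L=1$ and $\alpha=0.9$ means between $0.787$ and $0.8$.
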